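# The Null Distribution of the Graph Kernel Stein Statistic for Almost Every Exponential Random Graph Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The graph kernel Stein statistic (gKSS) of Xu and Reinert tests the fit of an exponential random graph model (ERGM) to a single network on $n$ vertices. Its existing theory requires weak interactions, and its normal approximation concerns an approximating Bernoulli graph. We give a normal approximation under the ERGM itself. With a centring and scaling computed from the observed network, the error has the optimal order $1/n$ for Lebesgue-almost every parameter vector, whatever the signs and sizes of its entries. When $B=O(n^2)$ vertex pairs are re-sampled, the error is $O(B^{-1/2})$ for every parameter outside one hyperplane. We also show that the Bernoulli approximation generally gives the wrong limiting variance, and we obtain a weighted chi-square calibration for kernels built from subgraph counts. The resulting tests need no simulation from the null model.

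## 1 INTRODUCTION

ERGMs describe a network through a few subgraph counts. Checking their fit is difficult, because the normalising constant is intractable and there is usually only one observation. Xu and Reinert (2021) addressed both difficulties with gKSS, which applies the Stein operator of Reinert and Ross (2019) to the unit ball of a reproducing kernel Hilbert space.

Their analysis of the null distribution has two parts. Their Theorem 1 compares gKSS with its counterpart for a Bernoulli graph, under a weak-interaction assumption. Their Theorem 2 shows that, for product kernels, the standardised square of the Bernoulli statistic is within $O(N^{-1/2})$ of a normal law in Wasserstein distance, where $N=\binom n2$. The first bound does not tend to zero on the scale $N^{-1/2}$ of the fluctuations, so the two results do not yield a limit law under the ERGM. The test is calibrated by simulation, and they pose a simulation-free test as an open problem. The survey by Barbour et al. (2026) describes the same Bernoulli comparison. Fatima and Reinert (2025) give normal approximations for related statistics when the edges are independent.

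More is known about subgraph counts. Fang et al. (2024), Winstein (2025) and Mukherjee and Winstein (2026) prove quantitative central limit theorems for positive interactions. Liu et al. (2026) reach the rate $1/n$ in the subcritical and weak-interaction regions, and Miao and Zhao (2026) study critical parameters. These results concern graphs that are close to a constant edge density. Without that restriction, Deb (2025), extending an idea of Comets and Janžura (1998), proves that conditionally centred edge sums are asymptotically normal after studentisation. That theorem gives no rate, and it assumes that the random variance stays away from zero.

Here we prove that studentised gKSS satisfies a Berry–Esseen bound of order $N^{-1/2}$ for almost every parameter. We use conditional centring as in the last two papers. The main new step proves that the random variance stays away from zero. It needs no information about the limiting structure of the graph, so it also covers phases in which no Bernoulli approximation exists.

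Section 2 fixes notation, and Section 3 defines the studentised statistics. Section 4 gives the test and the theorems, and Section 5 gives examples. The theorems are proved in the Supplementary Material.

## 2 BACKGROUND

### 2.1 Exponential Random Graph Models

A graph is a vector $x\in\{0,1\}^N$, and $s,i,j\in[N]$ denote vertex pairs. For a graph $H$ on $n_H$ vertices, $t_H(x)$ is the number of edge-preserving injections of $H$ into $x$, divided by $n(n-1)\cdots(n-n_H+3)$. This product is empty when $n_H=2$.

Fix a single edge $H_1$ and connected graphs $H_2,\dots,H_k$ on at least three vertices. Let $H_l$ have $e_l$ edges. For $\beta\in\mathbb R^k$, the ERGM is
$$q(x)=\frac{e^{T(x)}}{\kappa_n(\beta)},\qquad T=T_\beta=\sum_{l=1}^k\beta_lt_{H_l}.$$
The functions $\psi_n=N^{-1}\log\kappa_n$ converge pointwise to a finite convex function $\psi$ (Chatterjee and Diaconis, 2013, Theorem 3.1). That paper uses homomorphism counts. This changes $T$ by $O(n)$ and does not affect the results we cite. Put
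$$\Phi(a)=\sum_l\beta_le_la^{e_l-1},\qquad \varphi(a)=\frac{1+\tanh\Phi(a)}2,\qquad \operatorname{Ent}(a)=-a\log a-(1-a)\log(1-a).$$
The weak-interaction assumption of Xu and Reinert is the following.

**Assumption 1.** $\varrho:=\frac12\sum_l|\beta_l|e_l(e_l-1)<1$.

Under this assumption $|\varphi'|\le\varrho$, so $\varphi$ has a unique fixed point $a^*$. Let $\tilde q$ be the law of the Bernoulli graph with edge probability $a^*$.

### 2.2 The ERGM Stein Operator

Let $x^s$ be $x$ with coordinate $s$ flipped. Let $\Delta_sf$ be the value of $f$ at $x_s=1$ minus its value at $x_s=0$. Define
$$h_s=\Delta_sT,\quad p_s=\frac1{1+e^{-h_s}},\quad \varepsilon_s=x_s-p_s,\quad v_s=p_s(1-p_s),\quad g_s=1-2p_s.$$
Thus $p_s$ is the conditional probability of an edge at $s$, given the rest of the graph. The components of the Stein operator are
$$\mathcal T_q^{(s)}f(x)=-\varepsilon_s\Delta_sf(x)=|\varepsilon_s|\{f(x^s)-f(x)\}.\tag{1}$$
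Let $X\sim q$. If $u$ does not depend on $x_s$, conditioning on the other coordinates gives
$$\mathbb E[u\,\varepsilon_sf]=\mathbb E[u\,v_s\Delta_sf].\tag{2}$$

### 2.3 Graph Kernel Stein Statistics

For a kernel $K$ with Hilbert space $\mathcal H$, and counts $\nu_s$ summing to $B$, set
$$\operatorname{gKSS}(q;x)=\Big\|\frac1B\sum_s\nu_s\mathcal T_q^{(s)}K(x,\cdot)\Big\|_{\mathcal H}.$$
The *full* statistic has $B=N$ and $\nu_s=1$. In the *re-sampled* statistic, $\nu_s$ counts the occurrences of $s$ among independent uniform pairs $s_1,\dots,s_B$, drawn independently of $X$.

## 3 STUDENTISED KERNEL STEIN STATISTICS

**Product kernels.** We first take the kernels of Xu and Reinert's Theorem 2, with their non-degeneracy condition made uniform. The Gaussian kernel with fixed bandwidth is an example.

**Assumption 2.** $K(x,y)=\prod_sl_s(x_s,y_s)$ for kernels with $l_s(0,0)=l_s(1,1)=1$ and $w_s:=1-l_s(0,1)\in[w_{\min},2]$, where $w_{\min}>0$ is fixed.

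Define
$$m=\frac2B\sum_s\nu_sw_sv_s,\qquad S=\frac1{\sqrt B}\sum_s\nu_sw_sg_s\varepsilon_s,\qquad \Gamma=\frac1{\sqrt B}\sum_s\nu_sw_sg_sv_s\Delta_sS.$$
The inner product of $K(x^s,\cdot)-K(x,\cdot)$ and $K(x^i,\cdot)-K(x,\cdot)$ equals $w_sw_i$ for $s\ne i$, and $2w_s$ for $s=i$. Since $|\varepsilon_s|=2v_s+g_s\varepsilon_s$, Eq. (1) gives
$$\operatorname{gKSS}^2=\Big(m+\frac S{\sqrt B}\Big)^2+\frac1{B^2}\sum_s\nu_s^2w_s(2-w_s)\varepsilon_s^2.\tag{3}$$
Our studentised statistic is
$$W=\frac{\sqrt B\,(\operatorname{gKSS}^2-m^2)}{2m\sqrt{\max(\Gamma,1/B)}}.\tag{4}$$

**Subgraph kernels.** The second class compares graphs through their subgraph counts. For this class we use the full statistic.

**Assumption 3.** $K(x,y)=K_0(\tau(x),\tau(y))$, where $\tau=N^{-1}(t_{H'_1},\dots,t_{H'_r})$ for fixed connected graphs, and $H_1'$ is an edge. The kernel $K_0$ on $\mathbb R^r$ is fixed and smooth, and $\Lambda(\tau)=\nabla_\tau\nabla_{\tau'}^\top K_0(\tau,\tau')|_{\tau'=\tau}$ is positive definite for all $\tau$.

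Linear and Gaussian $K_0$ qualify. Put $\mathbf u_s=N\Delta_s\tau$ and $\mathbf S=N^{-1/2}\sum_s\mathbf u_s\varepsilon_s$. Let $\Sigma$ be the symmetric part of $N^{-1/2}\sum_sv_s\mathbf u_s(\Delta_s\mathbf S)^\top$, and let $\lambda_1,\dots,\lambda_r$ be the positive parts of the eigenvalues of $\Lambda^{1/2}\Sigma\Lambda^{1/2}$. With standard normal variables $Z_l$, independent of each other and of $X$, set
$$P=\mathbb P\Big(\sum_l\lambda_lZ_l^2\ge N^3\operatorname{gKSS}^2\,\Big|\,X\Big).\tag{5}$$

## 4 GOODNESS-OF-FIT TEST WITHOUT SIMULATION

### 4.1 Testing Procedure

**Algorithm 1.** *Input:* a network $x$, a null model $q$, a kernel $K$ and a level $\alpha$.

1. Compute $\operatorname{gKSS}^2(q;x)$.
2. For a product kernel, compute (4) and reject if $|W|$ exceeds the standard normal $(1-\alpha/2)$-quantile.
3. For a subgraph kernel, compute (5) and reject if $P<\alpha$.

Computing $W$ takes $O(B^2)$ evaluations of conditional edge probabilities, at $x$ or at $x$ with one pair flipped.

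### 4.2 Theoretical Properties

**Definition 1.** The parameter $\beta$ is *regular* if at least one of the following holds.

- (a) Assumption 1 holds.
- (b) $\beta_2,\dots,\beta_k\ge0$, and $\varphi'(a)<1$ at every global maximiser $a\in[0,1]$ of $2\sum_l\beta_la^{e_l}+\operatorname{Ent}(a)$.
- (c) $\psi(\beta+\gamma)+\psi(\beta-\gamma)-2\psi(\beta)=O(|\gamma|^2)$ as $\gamma\to0$.

Condition (b) allows low temperatures and several maximisers. By Alexandrov's theorem, a finite convex function has a second-order Taylor expansion almost everywhere (Evans and Gariepy, 1992, Section 6.4). Hence (c) holds for almost every $\beta$.

Below, $X\sim q$, $Z$ is standard normal, and $d_K,d_W$ are the Kolmogorov and Wasserstein distances. We take $n$ sufficiently large. Positive constants $C,c$ may depend on $\beta$, the fixed graphs, and $w_{\min}$ or $K_0$, but not on $n$ or $B$.

**Theorem 1.** *Let Assumption 2 hold, and let $\beta$ be regular with $\Phi(1/2)\ne0$. Then the full statistic satisfies*
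$$d_K(W,Z)+d_W(W,Z)\le\frac C{\sqrt N}.$$
*In particular, this holds for Lebesgue-almost every $\beta\in\mathbb R^k$, and the test then has level $\alpha+O(1/n)$.*

The idea is that $\Gamma$ approximates the curvature of the mean-field free energy in the direction $(w_sv_sg_s)_s$. Since $g_sh_s\le0$ for every $s$, moving in this direction lowers $T$. Vanishing curvature would therefore give $\psi$ an infinite second derivative along the ray through $\beta$, which (c) excludes.

Re-sampling adds variance and makes regularity unnecessary.

**Theorem 2.** *Let Assumption 2 hold, and fix $F>0$. For every $\beta$ with $\Phi(1/2)\neq0$, the re-sampled statistic satisfies*
$$d_K(W,Z)\le\frac C{\sqrt B}\qquad\text{for all }1\le B\le FN,$$
*where $C$ may also depend on $F$.*

Under Assumption 1, deterministic centring and scaling suffice.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $a^*\ne1/2$. Let $\mu$ and $\sigma^2$ be the mean and variance of the full $\operatorname{gKSS}^2(q;X)$. Then $(\operatorname{gKSS}^2(q;X)-\mu)/\sigma$ is within $C/\sqrt N$ of $Z$ in both distances.*

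*If all $w_s$ are equal and $\tilde\sigma^2$ is the variance of $\operatorname{gKSS}^2(\tilde q;Y)$ for $Y\sim\tilde q$, then*
$$\frac{\sigma^2}{\tilde\sigma^2}\longrightarrow\frac{(1+\varphi'(a^*))^2}{1-\varphi'(a^*)}.\tag{6}$$

The case $k=1$ recovers Theorem 2 of Xu and Reinert. Both variances have order $1/N$, and the limit in (6) differs from one unless $\varphi'(a^*)=0$. Outside that case, no coupling can make the two statistics in their Theorem 1 agree to $o_{\mathbb P}(N^{-1/2})$.

For subgraph kernels, the scale and the limit law are different.

**Theorem 4.** *Let Assumption 3 hold and let $\beta$ be regular. Then $P$ converges in law to the uniform distribution on $[0,1]$.*

## 5 EXAMPLES

**Sharpness.** Take a Bernoulli model and equal $w_s$. The full $W$ is a function of the binomial edge count, so it has an atom of mass at least $c/\sqrt N$. Thus $d_K(W,Z)\ge c/\sqrt N$. If $B^2=o(N)$, the re-sample has no repetitions with probability tending to one, and the same argument gives the lower bound $c/\sqrt B$. At $\beta=0$ the full gKSS is constant, so the condition $\Phi(1/2)\ne0$ cannot simply be dropped.

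**Edges and two-stars.** Let $\beta=(-\frac12\log3-\frac13,\frac23)$. Assumption 1 holds, with $a^*=1/4$ and $\varphi'(a^*)=1/2$. The ratio in (6) tends to $9/2$. A two-sided 5% normal test using the Bernoulli variance has limiting level about 36%, even with the correct mean. This does not affect Xu and Reinert's Monte Carlo test, which samples from $q$.

**Edges and triangles.** For sufficiently negative $\beta_2$, the graph is not close to any Bernoulli graph (Chatterjee and Diaconis, 2013). Theorem 1 covers almost all such parameters. Theorem 2 covers every $\beta$ with $\beta_1+\frac34\beta_2\ne0$, including the critical point $(\frac12\log2-\frac34,\frac9{16})$.

**Power.** The data-dependent centring does not remove the power of the test. Let $\Phi(1/2)\ne0$, and suppose that the true parameter is $\theta\beta$, with $\theta>0$ and $\theta\ne1$. Write $p'_s$ for the true conditional edge probabilities. Lemma 4 below, applied to the true model, gives for the full statistic
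$$S/\sqrt N=N^{-1}\sum_sw_sg_s(p'_s-p_s)+o_{\mathbb P}(1).$$
It also gives $\sum_sh_s^2\ge cN$ with probability tending to one. The summands have a common sign and modulus at least $ch_s^2$. Since $m\ge c$, $m+S/\sqrt N\ge0$ and $\Gamma\le C$, Eq. (3) shows that $|W|\to\infty$ in probability.

## 6 CONCLUSIONS AND DIRECTIONS FOR FURTHER WORK

For almost every ERGM, gKSS with a product or subgraph kernel can be calibrated from the observed network alone. Our results concern a specified null parameter, and estimated parameters need further analysis. Under condition (c), the constants depend on $\psi_n$ and are not explicit. We give no rate in Theorem 4, and we do not cover Weisfeiler–Lehman or shortest-path kernels. A numerical study for small networks would also be useful.

# Supplementary Material

## A Proofs and Additional Lemmas

Products and powers of vectors are taken coordinatewise. An event holds *with overwhelming probability* (w.o.p.) if its probability is at least $1-Ce^{-cN}$. These constants may depend on a fixed tolerance $\delta$. We repeatedly use the product rule
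$$\Delta_s(f_1f_2)(x)=f_1(x)\Delta_sf_2(x)+f_2(x^s)\Delta_sf_1(x).\tag{7}$$

### A.1 Conditionally Centred Sums

The tail bound below follows the argument of Chatterjee (2007). The treatment of indicator functions adapts Shao and Zhang (2019) and Eichelsbacher et al. (2021). Liu et al. (2026) also combine (2) with the normal Stein equation.

**Lemma 1.** *Let $S=\sum_su_s\varepsilon_s$, where $u_s$ does not depend on $x_s$, and let $\Gamma=\sum_sv_su_s\Delta_sS$. Suppose that deterministic vectors $b,d$ satisfy, for all $x$ and $i$,*
$$|u_i|+|\Delta_iS|\le b_i,\qquad b_i^2+\sum_{s\ne i}b_s\big(b_s|\Delta_ip_s|+|\Delta_iu_s|+|\Delta_i\Delta_sS|\big)\le d_i.$$

*(i) Then $|\Gamma|\le\|b\|_2^2$, $|\Delta_i\Gamma|\le d_i$, and $\mathbb P(|S|>y)\le2e^{-y^2/\|b\|_2^2}$ for $y>0$.*

*(ii) Suppose that $\|b\|_2\le L$ and that $V:\{0,1\}^N\to[\eta,1/\eta]$ satisfies $|\Delta_iV|\le d_i$. Then $W_0=S/\sqrt V$ satisfies*
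$$d_K(W_0,Z)+d_W(W_0,Z)\le C_{L,\eta}\big(\|d\|_2+\mathbb E|\Gamma-V|\big).$$

*Proof.* (i) The bounds on $\Gamma$ follow from (7) and $|\Delta_iv_s|\le|\Delta_ip_s|$. Let $M(\theta)=\mathbb Ee^{\theta S}$. We have
$$|\Delta_se^{\theta S}|\le\tfrac12|\theta|b_s\big(e^{\theta S(x)}+e^{\theta S(x^s)}\big)$$
and $v_s\le\min(p_s,1-p_s)$. Hence (2) gives $|M'(\theta)|\le\frac12|\theta|\|b\|_2^2M(\theta)$. Therefore $M(\theta)\le e^{\theta^2\|b\|_2^2/4}$, which gives the tail bound.

(ii) By (i), each moment of $S$ is bounded. We may therefore assume $\|d\|_2\le1$. Put $R=V^{-1/2}$, so that $|\Delta_sR|\le Cd_s$. By (7) and $b_s^2\le d_s\le1$,
$$|\Delta_sW_0-R\Delta_sS|\le C(1+|S|)d_s,\qquad(\Delta_sW_0)^2\le C(1+|S|)^2d_s.\tag{8}$$

Let $f$ solve the normal Stein equation for a 1-Lipschitz function or for $\mathbf 1_{(-\infty,y]}$. Then $|f|,|f'|\le2$, and in the Lipschitz case $|f''|\le2$ (Chen et al., 2011, Lemmas 2.3 and 2.4). Write $\Delta_sf(W_0)=f'(W_0)\Delta_sW_0+\xi_s$. By (2) and (7),
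$$\mathbb E[W_0f(W_0)]=\sum_s\mathbb E\big[v_su_s\{R\Delta_sf(W_0)+f(W_0(X^s))\Delta_sR\}\big].$$
Using (8) and $\sum_sb_sd_s\le L\|d\|_2$, we obtain
$$|\mathbb E[f'(W_0)-W_0f(W_0)]|\le C\Big(\mathbb E|\Gamma-V|+\|d\|_2+\sum_sb_s\mathbb E[v_s|\xi_s|]\Big).$$
In the Lipschitz case, $|\xi_s|\le(\Delta_sW_0)^2$, and (8) finishes the proof.

In the indicator case, let $I=\mathbf 1\{W_0>y\}$. Integrating $f'(w)=wf(w)+\mathbf 1\{w\le y\}-\mathbb P(Z\le y)$ between $W_0(x)$ and $W_0(x^s)$ gives
$$|\xi_s|\le C(1+|W_0|)(\Delta_sW_0)^2+\Delta_sW_0\,\Delta_sI.$$
The first term is handled by (8). The second is nonnegative, and $R\le\eta^{-1/2}$, so
$$\Delta_sW_0\,\Delta_sI\le\eta^{-1/2}R^{-1}\Delta_sW_0\,\Delta_sI\le\eta^{-1/2}\Delta_sS\,\Delta_sI+C(1+|S|)d_s.$$
Let $U=\sum_sb_s\varepsilon_s\Delta_sS$. By (2), $\sum_sb_s\mathbb E[v_s\Delta_sS\Delta_sI]=\mathbb E[IU]$. The hypotheses give $|\Delta_iU|\le d_i$, so another use of (2) yields
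$$\mathbb EU^2=\sum_sb_s\mathbb E[v_s\Delta_sS\,\Delta_sU]\le\sum_sb_s^2d_s\le\|d\|_2^2.$$
Thus $\mathbb E[IU]\le\|d\|_2$. ∎

Extend $T$ to $[0,1]^N$ as a multilinear polynomial, $T(y)=\sum_JT_J\prod_{s\in J}y_s$. For distinct indices put
$$A_{si}=\sum_{J\ni s,i}|T_J|,\qquad A_{sij}=\sum_{J\ni s,i,j}|T_J|,$$
and set these to zero when indices coincide. We have $t_{H_l}(a\mathbf 1)=(n-n_{H_l}+2)(n-n_{H_l}+1)a^{e_l}$. By symmetry between vertex pairs,
$$\partial_sT(a\mathbf 1)=2\Phi(a)+O(1/n),\qquad\sum_i\partial_s\partial_iT(a\mathbf 1)=2\Phi'(a)+O(1/n).\tag{9}$$
For any $\beta$, with $\varrho$ defined as in Assumption 1 but not necessarily below one,
$$|h_s|\le C,\qquad\sum_iA_{si}\le4\varrho,\qquad\sum_jA_{sij}\le CA_{si},\qquad A_{si}\le C/n.\tag{10}$$
The first two bounds follow from the same calculation with $|\beta_l|$ and $a=1$. The third holds because $T$ has bounded degree. The fourth holds because two distinct pairs cover at least three vertices. In particular, $p_s\in[c,1-c]$ and $|\Delta_ip_s|\le A_{si}/4$.

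Call a family $(u_s)$ *tame* if $u_s$ does not depend on $x_s$ and
$$|u_s|\le C,\qquad|\Delta_iu_s|\le CA_{si},\qquad|\Delta_i\Delta_ju_s|\le C(A_{sij}+A_{si}A_{sj}).$$
Bounded deterministic families are tame, and so is $h$. A fixed smooth function of finitely many tame families is tame: interpolate its arguments bilinearly in $(x_i,x_j)$ and apply the chain rule. Thus $p$, $v$, $wg$ and $wv$ are tame.

**Lemma 2.** *Let $a\in[0,\infty)^N$ be deterministic, let $u,u'$ be tame, and let $S=\sum_ja_j(u_jx_j+u_j')$. Then*
$$|\Delta_sS|\le C(a+Aa)_s,\qquad|\Delta_s\Delta_iS|\le C\Big\{(a_s+a_i)A_{si}+\sum_ja_j(A_{sij}+A_{sj}A_{ij})\Big\}.$$
*For $S=\sum_sa_su_s\varepsilon_s$, the hypotheses of Lemma 1 hold with*
$$\|b\|_2\le C\|a\|_2,\quad\|d\|_2\le C\|a\|_4^2,\quad\|b\|_\infty\le C\|a\|_\infty,\quad\|d\|_\infty\le C\|a\|_\infty^2.$$

*Proof.* The difference bounds follow by separating the terms $j=s$ and $j=i$. Take
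$$b=C(a+Aa),\qquad\tilde a=a+Aa+A^2a,\qquad d=C'(\tilde a^2+A\tilde a^2).$$
Up to constants, the terms that $d_i$ must dominate are
$$b_i^2,\quad(Ab^2)_i,\quad a_i(Ab)_i,\quad\sum_jA_{ij}a_j(Ab)_j,\quad\sum_{s,j}b_sa_jA_{sij}.$$
The first four are dominated directly. For the last, use $2b_sa_j\le b_s^2+a_j^2$ and (10). The norm bounds hold because $A$ is symmetric with bounded row sums, and hence bounded on every $\ell^p$. ∎

### A.2 The Variance Is Bounded Below

View $y\in\mathbb R^N$ as a symmetric matrix with zero diagonal. Its cut norm is $\|y\|_\square=n^{-2}\max|\mathbf 1_U^\top y\mathbf 1_{U'}|$, where the maximum is over vertex sets $U,U'$. Note that $\|y\|_\square\le\|y\|_1/N$. The next lemma is a form of the standard counting lemma (Lovász, 2012, Chapter 10).

**Lemma 3.** *For $y,y'\in[0,1]^N$ and vectors $z,z'$ with bounded entries,*
$$|T(y)-T(y')|+\|\nabla T(y)-\nabla T(y')\|_1\le CN(\|y-y'\|_\square+1/n),$$
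$$\|\nabla^2T(y)z-\nabla^2T(y')z'\|_1\le CN(\|y-y'\|_\square+\|z-z'\|_\square+1/n).$$

*Proof.* Write each $\ell^1$ norm as an inner product with a sign vector, and telescope. This gives a bounded number of sums over injections of graphs $H$, each with weight $O(n^{2-n_H})$. In each sum, one edge of $H$ carries $y-y'$ or $z-z'$, and the other edges carry bounded arrays.

Including non-injective maps costs $O(n)$. Now fix the images of all vertices except the ends of the distinguished edge. The remaining factors form a bounded function of one end times a bounded function of the other. The sum over these two ends is at most $Cn^2$ times the relevant cut norm. ∎

Let $\mathcal F(y)=T(y)+\sum_s\operatorname{Ent}(y_s)$. Jensen's inequality for the product measure with means $y$ gives
$$N\psi_n(\beta+\gamma)\ge\mathcal F(y)+T_\gamma(y)\qquad(\gamma\in\mathbb R^k,\ y\in(0,1)^N).\tag{11}$$
The next lemma shows that $p=p(X)$ nearly maximises $\mathcal F$. Its covering argument follows an idea of Chatterjee and Dembo (2016).

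**Lemma 4.** *For every $\beta$ and $\delta>0$, each of the following holds w.o.p.*

*(i) $\|u\varepsilon\|_\square\le\delta$ and $|\sum_su_s\varepsilon_s|\le\delta N$, for any given tame $u$. In particular, $\|X-p\|_\square\le\delta$.*

*(ii) $\mathcal F(p)\ge N\psi_n(\beta)-\delta N$.*

*(iii) $\sum_sg_s^2\ge cN$, provided that $\Phi(1/2)\ne0$.*

*Proof.* (i) Each cut sum has the form $\sum_sa_su_s\varepsilon_s$ with $a_s\in\{0,1,2\}$. Apply Lemmas 1(i) and 2, and take a union bound over the $4^n$ pairs $U,U'$.

(ii) By the weak regularity lemma (Frieze and Kannan, 1999), every graph is within $\delta$ in cut norm of a block-constant matrix with at most $C_\delta$ vertex classes. Round the block values and delete the diagonal. This gives a set $\mathcal N\subset[0,1]^N$ of size $e^{O_\delta(n)}$ such that each $x$ has some $y(x)\in\mathcal N$ with $\|x-y(x)\|_\square\le3\delta$.

Let $\pi_y$ be the product measure with log-odds $\nabla T(y)$. Its log-probabilities are 1-Lipschitz functions of the log-odds in $\ell^1$. By Lemma 3,
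$$\log\pi_{y(x)}(x)\ge\sum_s\{x_sh_s-\log(1+e^{h_s})\}-C\delta N=\sum_s\{\varepsilon_sh_s-\operatorname{Ent}(p_s)\}-C\delta N.$$
Restrict to graphs satisfying (i) for $u=\mathbf 1$ and $u=h$. For these, $T(x)\le T(p)+C\delta N$. Hence, with $C_1$ independent of $\delta$,
$$q(x)\le\exp\{\mathcal F(p)-N\psi_n(\beta)+C_1\delta N\}\,\pi_{y(x)}(x).$$
Those graphs that also satisfy $\mathcal F(p)<N\psi_n(\beta)-(C_1+1)\delta N$ have total probability at most $|\mathcal N|e^{-\delta N}$. Rescaling $\delta$ proves (ii).

(iii) Since $g_s=-\tanh(h_s/2)$, we have $|h_s|\le C|g_s|$. Compare $h=\nabla T(X)$ with $\nabla T(\frac12\mathbf 1)$, using Lemma 3 and (9). When $\|X-p\|_\square\le\delta$, this gives
$$2|\Phi(1/2)|\le C(\delta+\|g\|_1/N+1/n).$$
Choose $\delta$ small and apply the Cauchy–Schwarz inequality. ∎

**Proposition 1.** *Consider either case I, in which $u=wg$ and $\Phi(1/2)\ne0$, or case II, in which $u=\mathbf 1$. Let $S=N^{-1/2}\sum_su_s\varepsilon_s$ and $\Gamma=N^{-1/2}\sum_sv_su_s\Delta_sS$.*

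*(i) For every $\delta>0$, $\Gamma\ge-\delta$ w.o.p., whether or not $\beta$ is regular.*

*(ii) If $\beta$ is regular, there is $\eta>0$ such that $\Gamma\ge\eta$ w.o.p.*

*Proof.* **Step 1: $\Gamma$ is a curvature.** Put $z=vu$ and
$$Q=-\frac1Nz^\top\nabla^2\mathcal F(p)z=\frac1N\Big(\sum_s\frac{z_s^2}{v_s}-z^\top\nabla^2T(p)z\Big).$$
In case I, the derivative of $u_j\varepsilon_j$ with respect to $h_j$, at fixed $x_j$, is $-z_j-2w_jv_j\varepsilon_j$. Since $\sum_jA_{sj}^2=O(1/n)$, Taylor's formula gives
$$\sqrt N\Delta_sS=u_s-\big(\nabla^2T(X)(z+2wv\varepsilon)\big)_s+O(1/n).\tag{12}$$
In case II the same formula holds without $2wv\varepsilon$. Lemmas 3 and 4(i) now give $|\Gamma-Q|\le\delta$ w.o.p., for every $\delta>0$. It suffices to prove both claims for $Q$.

**Step 2: perturbation.** Fix $\gamma\in\mathbb R^k$. For small $t>0$ and $\theta\ge0$, apply (11) with parameters $\beta\pm\theta\gamma$ and points $y=p\pm tz$. Add the two inequalities. The odd-order Taylor terms of $\mathcal F$ cancel. Its fourth derivative along $z$ is $O(N)$, as is the third derivative of $T_\gamma$. By Lemma 4(ii), w.o.p.
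$$\psi_n(\beta+\theta\gamma)+\psi_n(\beta-\theta\gamma)-2\psi_n(\beta)\ge-2\delta-t^2Q+\frac{2\theta t}N\langle\nabla T_\gamma(p),z\rangle-C_2(t^4+\theta t^3),\tag{13}$$
where $C_2$ does not depend on $t$, $\theta$ or $\delta$.

At $\theta=0$, this gives $Q\ge-2\delta/t^2-C_2t^2$. Choosing first $t$ and then $\delta$ small proves (i).

**Step 3: condition (c).** We choose $\gamma$ so that, for some $c_0>0$,
$$\langle\nabla T_\gamma(p),z\rangle\ge c_0N\quad\text{w.o.p.}\tag{14}$$
In case II, take $\gamma=(1,0,\dots,0)$. The inner product is then $2\sum_sv_s$.

In case I, take $\gamma=-\beta$. By Lemmas 3 and 4(i), the inner product is w.o.p. within any prescribed multiple of $N$ of
$$-\sum_sh_sz_s=\sum_sw_sv_sh_s\tanh(h_s/2)\ge2\sum_sw_sv_sg_s^2.$$
Lemma 4(iii) then gives (14).

By (c), there is $M\ge0$ such that $\psi(\beta+\theta\gamma)+\psi(\beta-\theta\gamma)-2\psi(\beta)\le M\theta^2$ for all small $\theta$. Put $\lambda=(M+4)/(2c_0)$. Fix $\theta>0$ small enough that this bound holds, that $t=\lambda\theta$ is allowed in Step 2, and that $C_2(\lambda^4+\lambda^3)\theta^2\le1$. Take $\delta=\theta^2/2$.

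For large $n$, the left side of (13) is at most $(M+1)\theta^2$. Dividing by $\theta^2$ gives, w.o.p.,
$$M+1\ge-1-\lambda^2Q+(M+4)-1.$$
Hence $Q\ge\lambda^{-2}$.

**Step 4: conditions (a) and (b).** In both cases I and II, $\|z\|_2^2\ge cN$ w.o.p. Under (a), the bounds $1/v_s\ge4$ and (10) give $Q\ge4(1-\varrho)\|z\|_2^2/N$.

Under (b), Theorems 3.2 and 4.1 of Chatterjee and Diaconis (2013) show that w.o.p. $\|X-a\mathbf 1\|_\square\le\delta$ for one of the maximisers $a$ in Definition 1. There are finitely many maximisers, and each is a fixed point of $\varphi$. Lemma 3 and (9) then give $\|p-a\mathbf 1\|_1\le C\delta N$.

The symmetric matrix $\nabla^2T(a\mathbf 1)$ has nonnegative entries, so its operator norm is $2\Phi'(a)+O(1/n)$. Since $\varphi'(a)=2a(1-a)\Phi'(a)$, Lemma 3 yields
$$Q\ge\frac{1-\varphi'(a)}{a(1-a)}\,\frac{\|z\|_2^2}N-C\delta.$$
Choosing $\delta$ small finishes the proof. ∎

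### A.3 Proof of Theorem 1

Apply Lemma 2 with $a_s=N^{-1/2}$ and $u=wg$. Then $\|b\|_2\le C$, $\|d\|_2\le CN^{-1/2}$ and $|\Gamma|\le C$. Take $\eta$ from Proposition 1, and decrease it if necessary so that $V=\max(\Gamma,\eta)\le1/\eta$. Since $\mathbb E|\Gamma-V|\le Ce^{-cN}$, Lemma 1 shows that $W_0=S/\sqrt V$ is within $CN^{-1/2}$ of $Z$ in both distances.

We always have $m\ge c$. On $\{\Gamma\ge\eta\}$, Eq. (3) therefore gives
$$|W-W_0|\le\delta_N(1+W_0^2),\qquad\delta_N=CN^{-1/2}.\tag{15}$$
Off this event, $|W|+|W_0|\le CN$. Hence $\mathbb E|W-W_0|\le CN^{-1/2}$, which proves the Wasserstein bound.

On $\{\Gamma\ge\eta\}$, the event $\{W\le y\}$ lies between the two events $\{W_0\pm\delta_N(1+W_0^2)\le y\}$. Each says that $W_0$ belongs to an interval or to the complement of one. Replacing $W_0$ by $Z$ changes their probabilities by at most $2d_K(W_0,Z)$. Finally, splitting according to $l\le|Z|<l+1$ gives, uniformly in $y$,
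$$\mathbb P\big(|Z-y|\le\delta_N(1+Z^2)\big)\le\sum_{l\ge0}2\delta_N\big(1+(l+1)^2\big)e^{-l^2/2}\le C\delta_N.$$
This proves the Kolmogorov bound. ∎

### A.4 Proof of Theorem 2

We may assume that $B$ is large. Let $M$ be a deterministic $N\times N$ matrix with bounded absolute row and column sums, and put $R_M=B^{-1}\sum_{b,b'}M_{s_bs_{b'}}$. Then
$$\mathbb ER_M=\frac1N\sum_sM_{ss}+\frac{B-1}{N^2}\sum_{s,i}M_{si},\qquad\operatorname{Var}R_M\le\frac C{B^2}\Big(B+\frac{B^2}N+\frac{B^3}{N^2}\Big)\le\frac CB.\tag{16}$$
For the variance, treat the terms with $b=b'$ and $b\ne b'$ separately. The former are independent and bounded. Two terms of the latter kind have covariance $O(1/N)$, $O(1/N^2)$ or zero, according as they share two, one or no sample indices.

Taking $M$ to be the identity shows that $\sum_s\nu_s^2\le(2+F)B$ with probability at least $1-C/B$.

Next, condition on $X$ and take $M_{si}=v_su_s\Delta_s(u_i\varepsilon_i)$ with $u=wg$. Then $R_M=\Gamma$, and $|M_{si}|\le CA_{si}$ for $s\ne i$. Writing $\Gamma_{\rm full}$ for the value without re-sampling,
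$$\mathbb E[\Gamma\mid X]=\frac1N\sum_sv_sw_s^2g_s^2+\frac{B-1}N\Gamma_{\rm full}.$$
By Lemma 4(iii), the first term is at least $3\eta$ w.o.p., for small $\eta>0$. By Proposition 1(i), the second is at least $-\eta$ w.o.p. Chebyshev's inequality and (16) give
$$\mathbb P(\Gamma<\eta)\le C/B+Ce^{-cN}\le C/B.$$

Now condition on counts with $\sum_s\nu_s^2\le(2+F)B$. Apply Lemmas 1 and 2 with $a=\nu/\sqrt B$ and $V=\max(\Gamma,\eta)$. Each $\nu_s$ is binomial with mean $B/N\le F$, so $\mathbb E\nu_s^4\le CB/N$. Thus
$$\mathbb E\|a\|_4^2\le B^{-1}\Big(\sum_s\mathbb E\nu_s^4\Big)^{1/2}\le CB^{-1/2}.$$
Averaging over the counts gives $d_K(S/\sqrt V,Z)\le CB^{-1/2}$. Outside an event of probability $C/B$, Eq. (3) gives (15) with $B$ in place of $N$. The last paragraph of Section A.3 completes the proof. ∎

### A.5 Proof of Theorem 3

Write $[f]_1=\max_s\|\Delta_sf\|_\infty$ and $[f]_2=\max_s\sum_i\|\Delta_s\Delta_if\|_\infty$. The first-difference bound in the next lemma is classical; see Wu (2006) and Reinert and Ross (2019).

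**Lemma 5.** *Under Assumption 1, every function $G$ can be written as $G-\mathbb EG=\sum_j\varepsilon_j\Delta_jf$, with $[f]_1\le C[G]_1$ and $[f]_2\le C([G]_1+[G]_2)$.*

*Proof.* The function $f$ exists because the chain generated by (1) is irreducible. By (7),
$$\Delta_sG=\Delta_sf+\sum_{j\ne s}\big\{\varepsilon_j\Delta_j\Delta_sf-(\Delta_sp_j)(\Delta_jf)(x^s)\big\}.\tag{17}$$
At a maximiser of $\Delta_sf$, each $\varepsilon_j\Delta_j\Delta_sf$ is nonnegative by (1). Applying this to $f$ and $-f$ gives $[f]_1\le[G]_1+\varrho[f]_1$.

Apply $\Delta_i$ to (17), for $i\neq s$. The summand $j=i$ equals $\Delta_s(\varepsilon_i\Delta_if)$, so it contributes a second copy of $\Delta_s\Delta_if$. Put $D_{si}=\|\Delta_s\Delta_if\|_\infty$. Evaluating at maximisers of $\pm\Delta_s\Delta_if$ gives
$$2D_{si}\le\|\Delta_s\Delta_iG\|_\infty+\frac14\sum_j(A_{ij}D_{sj}+A_{sj}D_{ij})+C[f]_1\sum_j(A_{sij}+A_{sj}A_{ij}).$$
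Summing over $i$ and using (10), we get $2(1-\varrho)[f]_2\le[G]_2+C[f]_1$. ∎

**Normal approximation.** Let $G=\sqrt N\operatorname{gKSS}^2$ and $\bar r=m+S/\sqrt N=N^{-1}\sum_sw_s|\varepsilon_s|$. We have $|\varepsilon_s|=g_sx_s+p_s$ and $\varepsilon_s^2=g_sx_s+p_s^2$. Lemma 2, (3) and (7) therefore give $[G]_1+[G]_2\le CN^{-1/2}$.

By Lemma 5, the function $G-\mathbb EG$ satisfies the hypotheses of Lemma 1 with $u_s=\Delta_sf$, $b_s=CN^{-1/2}$ and $d_s=C'/N$. Let $\Gamma_G=\sum_sv_s\Delta_sf\Delta_sG$. Then $\mathbb E\Gamma_G=\operatorname{Var}G\le C$ by (2), and $[\Gamma_G]_1\le C/N$. Applying Lemma 5 and (2) to $\Gamma_G$ gives $\operatorname{Var}\Gamma_G\le C/N$. Lemma 1(ii) with $V=\operatorname{Var}G$ proves both distance bounds, once we show that $\operatorname{Var}G\ge c$.

**The variance.** The map $y\mapsto\big((1+e^{-\partial_sT(y)})^{-1}\big)_s$ is a $\varrho$-contraction in $\ell^1$. By (9), it moves $a^*\mathbf 1$ by $O(n)$. By Lemmas 3 and 4(i), it moves $p$ by $o_{\mathbb P}(N)$. Hence $\|p-a^*\mathbf 1\|_1=o_{\mathbb P}(N)$.

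Put $v_*=a^*(1-a^*)$, $g_*=1-2a^*$, $\varphi_*'=\varphi'(a^*)$ and $\bar w=N^{-1}\sum_sw_s$. For random vectors, write $y\approx y'$ when $\mathbb E\|y-y'\|_1=o(N)$. The expansion used for (12) gives
$$N\Delta_s\bar r=w_sg_s+\big(\nabla^2T(X)\{wv(g-2\varepsilon)\}\big)_s+O(1/n).$$
Also $\bar r=2v_*\bar w+o_{\mathbb P}(1)$, and $\Delta_s\operatorname{gKSS}^2=2\bar r\Delta_s\bar r+O(N^{-2})$. Lemmas 3 and 4(i) imply
$$(\sqrt N\Delta_sG)_s\approx4v_*g_*\bar w\,\{w+v_*\nabla^2T(a^*\mathbf 1)w\}.\tag{18}$$
By (9), the average coordinate on the right is $\omega+o(1)$, where $\omega=4v_*g_*\bar w^2(1+\varphi'_*)$. Note that $|\omega|\ge c$.

Let $S_1=N^{-1/2}\sum_s\varepsilon_s$. By (2) and (18), $\operatorname{Cov}(G,S_1)=v_*\omega+o(1)$. Since $\mathbb ES_1^2\le C$, this proves $\operatorname{Var}G\ge c$.

If all $w_s$ are equal, (18) and (12) give
$$(\sqrt N\Delta_sG)_s\approx\omega\mathbf 1,\qquad(\sqrt N\Delta_sS_1)_s\approx(1-\varphi_*')\mathbf 1.$$
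For $G'=G-\omega S_1/(1-\varphi_*')$, it follows that $\operatorname{Cov}(G,G')=\sum_s\mathbb E[v_s\Delta_sf\Delta_sG']=o(1)$. Therefore
$$N\sigma^2=\operatorname{Var}G=16\bar w^4v_*^3g_*^2\,\frac{(1+\varphi_*')^2}{1-\varphi_*'}+o(1).$$
The Bernoulli model is the case $k=1$, with the same $a^*$ and $\varphi'_*=0$. Taking the ratio proves (6). ∎

### A.6 Proof of Theorem 4

Enlarge $A_{si}$ and $A_{sij}$ by adding the corresponding sums for $t_{H'_1},\dots,t_{H'_r}$. The row sums remain bounded, so Lemma 2 still holds. Each coordinate of $(\mathbf u_s)$ is now tame. By Lemmas 1(i) and 2 and polarisation, $\mathbf S$ is tight, $\Theta=(\Sigma,\tau)$ is bounded, and
$$|\Delta_s\mathbf S|\le CN^{-1/2},\qquad|\Delta_s\Theta|\le C/N.\tag{19}$$

The feature map $\tau\mapsto K_0(\tau,\cdot)$ is twice continuously differentiable, and its first derivatives have Gram matrix $\Lambda$ (Steinwart and Christmann, 2008, Section 4.3). Its difference in coordinate $s$ is $N^{-1}\mathbf u_s^\top\nabla_\tau K_0(\tau,\cdot)+O(N^{-2})$ in norm. Summing in (1) gives
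$$N^{3/2}\operatorname{gKSS}=(\mathbf S^\top\Lambda(\tau)\mathbf S)^{1/2}+O(N^{-1/2}).\tag{20}$$

Fix $\zeta\in\mathbb R^r$ and a bounded Lipschitz function $\chi$. For $t\in[0,1]$, let
$$G_t=\chi(\Theta)\exp\big(\mathrm it\,\zeta^\top\mathbf S+\tfrac12t^2\zeta^\top\Sigma\zeta\big).$$
By (19), $\Delta_sG_t=\mathrm it(\zeta^\top\Delta_s\mathbf S)G_t+O(1/N)$. Hence (2) gives
$$\mathbb E[\zeta^\top\mathbf S\,G_t]=\mathrm it\,\mathbb E[\zeta^\top\Sigma\zeta\,G_t]+O(N^{-1/2}).$$
It follows that $\frac d{dt}\mathbb EG_t=O(N^{-1/2})$, and so $\mathbb EG_1-\mathbb E\chi(\Theta)\to0$.

Every subsequential weak limit $(\mathbf S_\infty,\Theta_\infty)$ therefore satisfies
$$\mathbb E\big[e^{\mathrm i\zeta^\top\mathbf S_\infty}\mid\Theta_\infty\big]=e^{-\zeta^\top\Sigma_\infty\zeta/2}.$$
This holds almost surely for all rational $\zeta$ simultaneously, and then for all $\zeta$ by continuity. Thus $\Sigma_\infty$ is positive semidefinite, and $\mathbf S_\infty$ is conditionally centred normal with covariance $\Sigma_\infty$.

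The first coordinate of $\mathbf u_s$ equals $2$. Proposition 1(ii), case II, therefore gives $(\Sigma_\infty)_{11}\ge4\eta$. Since $\Lambda$ is positive definite, the limiting weights $\lambda_l$ are not all zero. By (20), the limit of $N^3\operatorname{gKSS}^2$ has, given $\Theta_\infty$, the continuous law of $\sum_l\lambda_lZ_l^2$.

The map $(y,\lambda)\mapsto\mathbb P(\sum_l\lambda_lZ_l^2\ge y)$ is continuous wherever $\lambda\ne0$. The continuous mapping theorem and the probability integral transform show that every subsequential limit of $P$ is uniform on $[0,1]$. ∎
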